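# Learning decision trees from biased examples via sparse Fourier representation

Claude

*Autonomous unpublished manuscript*

## Abstract

No polynomial-time algorithm is known for learning decision trees of logarithmic depth from uniformly random examples. Arpe and Mossel (2010) studied learners that receive examples at several biases, each shared by all coordinates. They asked whether decision trees or DNFs can be learned efficiently in this way, and whether $o(k)$ biases suffice for $k$-juntas. We answer both questions.

Treating low-degree statistics as polynomials in the bias, we learn every tree of depth $d$ exactly from $t$ well-spread biases in time $n^{O(1+d/t)}2^{O(d)}$. Trees of logarithmic depth are therefore learnable in polynomial time from $O(\log n)$ biases, and also from the single distribution that defines the Shapley value. In the other direction, $o(k)$ well-spread biases do not in general suffice for juntas, and no number of biases suffices for trees or DNFs of polynomial size. These lower bounds are unconditional for statistical query algorithms, which include ours. They hold for all algorithms if juntas are hard to learn under the uniform distribution.

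## 1 Introduction

Decision trees are among the most widely used predictors, and recovering one from its input-output behavior is a basic problem of learning theory. Say $f:\{0,1\}^n\to\{0,1\}$ is an unknown tree of depth $O(\log n)$. How hard it is to learn $f$ depends on our access to it.

In the *query* setting, the learner picks the inputs. The Fourier spectrum of $f$ is sparse and can be found in polynomial time (Kushilevitz and Mansour, 1993). In the *random example* setting with uniform inputs, the best known running time is $n^{O(\log n)}$ (Ehrenfeucht and Haussler, 1989). The difficulty is already present for $k$-*juntas*, functions of only $k$ of the variables, where the best known time is about $n^{0.6k}$ (Valiant, 2015).

Arpe and Mossel (2010) proposed a setting between these two. The learner has $t$ example oracles, and the $i$-th one draws every bit independently with the same bias $p_i$. They learn $k$-juntas in time about $n^{k/t}$, up to factors depending on $k$ and on the spacing of the biases. They close with open problems, two of which we paraphrase:

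1. Can decision trees or DNFs be learned efficiently from multiple oracles?
2. Can $k$-juntas be learned in polynomial time from $o(k)$ oracles?

Their algorithm finds the relevant variables. This does not help with the first question, because a tree of depth $O(\log n)$ can depend on all $n$ variables.

Our approach to these questions has a parallel in a result on feature attribution. Gorji, Amrollahi and Krause (2024) compute the SHAP values of a tree by expanding it in the Fourier basis. On each basis function, the exponential sum over coalitions collapses to a factor that depends only on the size of a set. That factor is an integral over the bias $p$. Before integration, the same calculation says that every low-degree statistic of a tree is a low-degree polynomial in $p$. Gorji et al. go from the sparse spectrum to integrals of such polynomials. We go from their coefficients back to the spectrum.

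**Our contributions:** We give an algorithm that recovers the exact Fourier representation of any tree of depth $d$ from $t$ well-spread biases in time $n^{O(1+d/t)}2^{O(d)}$ (Theorem 2). It extends to ensembles with bounded integer leaves. With examples from the Shapley distribution, it takes time $\mathrm{poly}(n,2^d)$. To our knowledge, this is the first polynomial-time algorithm for all trees of logarithmic depth from independent examples under a fixed permutation-invariant distribution of this kind.

We then show that the exponent $d/t$ is optimal up to a constant for statistical queries, already for juntas (Theorem 3). This answers the second question in the negative for biases that are given to the learner. Finally, trees and DNFs of polynomial *size* remain hard even when every bias is available (Theorem 4). The answer to the first question is thus yes for logarithmic depth and no for polynomial size.

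## 2 Background

This section fixes the learning model and recalls the facts about Fourier representations that we need.

### 2.1 Learning from multiple oracles

Let $\mu_p$ be the distribution on $\{0,1\}^n$ whose bits are independent and equal to $1$ with probability $p$. We write $\mathbb E_p$ for its expectation and $|x|$ for the number of ones in $x$. The oracle with bias $p$ returns $(x,f(x))$ with $x\sim\mu_p$.

Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,1]$. Biases $p_1<\dots<p_t$ are $(\alpha,\gamma)$-*spread* if
$$\alpha\le p_i\le 1-\alpha\qquad\text{and}\qquad p_{i+1}-p_i\ge\gamma/t .$$
Implicit constants may depend on $\alpha$ and $\gamma$.

The *Shapley distribution* draws a size uniformly from $\{0,\dots,n\}$, then a uniform set of that size:
$$\nu(x)=\frac1{(n+1)\binom n{|x|}}=\int_0^1\mu_p(x)\,dp .$$
It is the law of the coalition that precedes an additional player in a random order (Owen, 1972).

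A learner outputs a possibly randomized hypothesis and must succeed with probability at least $2/3$. A *statistical query* (SQ) learner sees no examples (Kearns, 1998). It names an oracle and a function $|\psi|\le1$, and receives the mean of $\psi(x,f(x))$ up to an error $\tau$. Its *complexity* is the larger of $1/\tau$ and the number of queries.

Our lower bounds for general algorithms use a standard assumption (see Blum et al., 1993; Mossel et al., 2004).

**Junta assumption.** For no function $k(n)\to\infty$ does a polynomial-time algorithm learn $k(n)$-juntas from uniform examples to error $1/4$ with probability at least $1/2$.

### 2.2 Fourier representations

For $A\subseteq[n]$, let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $x^A=\prod_{i\in A}x_i$. Every $f:\{0,1\}^n\to\mathbb R$ has unique expansions
$$f=\sum_A\widehat f(A)\,\chi_A=\sum_U a_U\,x^U .$$
We call $f$ *$m$-sparse* if at most $m$ Fourier coefficients are non-zero. Its *degree* is the largest $|A|$ with $\widehat f(A)\neq0$.

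Up to scaling, both bases consist of the products $\prod_{i\in A}(x_i-p)$, with $p=1/2$ and $p=0$ respectively. The monomials are thus the Fourier basis at bias zero, and sparsity carries over to them.

**Proposition 1.** *Let $f$ be integer-valued, $m$-sparse and of degree at most $d$, with $|f|\le B$. Then every $a_U$ is an integer, every $U$ with $a_U\ne0$ is contained in a set $A$ with $\widehat f(A)\ne0$, and $\sum_U|a_U|\le 4^dmB$.* (Proof in Appendix B.1)

A tree of depth $d$ is a sum of at most $2^d$ functions of at most $d$ variables each. A sum of $T$ such trees therefore has degree at most $d$ and is $T4^d$-sparse. The *size* of a tree is its number of leaves.

## 3 A few biases determine every low-degree statistic

By independence, $\mathbb E_p\chi_A=(1-2p)^{|A|}$. Integrating over $p$ gives
$$\mathbb E_\nu\chi_A=\frac{(|A|+1)\bmod 2}{|A|+1},$$
which is the factor in Lemma 1 of Gorji et al. (2024). We keep the variable $p$ instead. By linearity, every function $F$ satisfies
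$$P_F(p):=\mathbb E_pF=\sum_A\widehat F(A)\,(1-2p)^{|A|}. \tag{1}$$
This sum over $2^n$ inputs is a polynomial whose degree is at most that of $F$.

The Shapley average is one linear functional of this polynomial, and it erases every basis function of odd degree. Reweighting the examples by their size gives access to other functionals. Write $[p^j]P$ for the coefficient of $p^j$ in $P$.

**Proposition 2.** *Let $1\le t\le d\le n$ and $0\le j\le d$.*

*(a) For any spread biases $p_1,\dots,p_t$, there are explicit functions $w_1,\dots,w_t$, bounded in absolute value by $n^{3d/t}2^{O(d)}$, such that every $F$ of degree at most $3d$ satisfies*
$$[p^j]P_F=\sum_{i=1}^t\mathbb E_{p_i}\big[w_i(|x|)F(x)\big].$$

*(b) There is an explicit function $w$, bounded in absolute value by $(n+1)2^{O(d)}$, such that $[p^j]P_F=\mathbb E_\nu[w(|x|)F(x)]$ for all such $F$.* (Proof in Appendix B.1)

The low-order coefficients of $P_F$ describe $F$ near the all-zero input. Proposition 2 lets us estimate them even when every example lies far from that input.

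## 4 Learning trees with the Fourier representation of functions

We would like to build each monomial of $f$ one variable at a time. This requires a test for whether a set $S$ is part of a monomial.

Correlations with $f$ do not provide one. Take
$$f=(x_1-x_2)(x_3-x_4)\cdots(x_{2d-1}-x_{2d}).$$
Then $\mathbb E_p[fx^S]=0$ for every $p$ and every $|S|<d$, since $S$ misses one of the pairs. Squaring removes such cancellations from the lowest coefficient in $p$. This is our key lemma.

**Lemma 1.** *Let $r=\sum_{|U|\ge j}a_Ux^U$ have no monomials of degree below $j$. Then every $S\subseteq[n]$ satisfies*
$$W_j(S):=[p^j]P_{r^2x^S}=\sum_{U\supseteq S,\ |U|=j}a_U^2 . \tag{2}$$
*If $|S|=j$, then also $[p^j]P_{rx^S}=a_S$.* (Proof in Appendix B.2)

Intuitively, a product of two different monomials involves more than $j$ variables, so it only affects higher powers of $p$. What remains is a sum of squares. It plays the part of the Fourier weight of a prefix in the algorithm of Kushilevitz and Mansour. Their weights are estimated from pairs of correlated queries, whereas (2) can be estimated from independent examples.

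The algorithm starts with $h=0$ and performs the following round for $j=0,1,\dots,d$.

1. Set $r=f-h$, which can be evaluated on any labeled example, and $\mathcal L_0=\{\emptyset\}$.
2. For $l=1,\dots,j$, let $\mathcal L_l$ consist of the sets $S\cup\{i\}$ with $S\in\mathcal L_{l-1}$, $i\notin S$ and $W_j(S\cup\{i\})>0$.
3. Compute $a_U=[p^j]P_{rx^U}$ for all $U\in\mathcal L_j$, then add $\sum_{U\in\mathcal L_j}a_Ux^U$ to $h$.

Each coefficient is estimated using Proposition 2 and rounded to the nearest integer.

**Theorem 2.** *Let $f:\{0,1\}^n\to\mathbb Z$ be $m$-sparse and of degree at most $d$, with $|f|\le B$, where $m,d,B\ge1$ are known. With probability at least $1-\delta$, the algorithm finds the exact Fourier representation of $f$. Its running time is*

*(a) $n^{O(1+d/t)}\,\mathrm{poly}(2^d,m,B,\log(1/\delta))$, given oracles for any $t$ spread biases;*

*(b) $\mathrm{poly}(n,2^d,m,B,\log(1/\delta))$, given examples from the Shapley distribution.*

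*It can be implemented with statistical queries, within the same bounds on complexity.* (Proof in Appendix B.3)

For a Boolean tree of depth $d=O(\log n)$, take $m=4^d$ and $B=1$. The running time is then polynomial as soon as $t=\Omega(\log n)$. Since recovery is exact, the hypothesis is correct under every test distribution, including the uniform one.

The theorem also applies to sums of polynomially many such trees with polynomially bounded integer leaves. For these models it replaces the designed queries in the first stage of Gorji et al. by random coalitions. Their closed form then gives exact SHAP values for every instance and every background dataset.

## 5 Lower bounds

Theorem 2 needs many oracles and small depth. We show that neither requirement can be dropped. Both reductions replace each variable of a junta by a function $E$ of a block of $K$ bits, chosen so that the polynomial $P_E$ in (1) equals, or nearly equals, $1/2$ at the available biases.

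**Few oracles.** A function of $O(t)$ bits can be exactly balanced at $t$ biases at once.

**Theorem 3.** *There are $c>0$ and an integer $C$, depending only on $\alpha,\gamma$, with the following property. Let $p_1,\dots,p_t$ be $(\alpha,\gamma)$-spread and let $K\ge Ct$. Then there are $(\alpha/2,\gamma/2)$-spread biases $p_i'$ with $|p_i'-p_i|\le e^{-cK}$, and a function $E:\{0,1\}^K\to\{0,1\}$, such that*
$$P_E(p_1')=\dots=P_E(p_t')=\tfrac12 .$$
*This has two consequences, where error is measured under any one of the oracles.*

*(a) If $K=Ct\le d\le\sqrt n$, learning $d$-juntas to error $1/4$ from the biases $p_i'$ has SQ complexity $n^{\Omega(d/t)}$.*

*(b) Let $t(d)=o(d)$ be efficiently computable. Under the junta assumption, no algorithm learns $d$-juntas to error $1/4$ in time $\mathrm{poly}(n,2^d)$ from every family of $t(d)$ biases that are $(1/6,1/6)$-spread.* (Proof in Appendix B.4)

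A $d$-junta is a tree of depth $d$. For $d=O(\log n)$, the exponent $d/t$ in Theorem 2 is therefore optimal for statistical queries, up to a constant factor.

**Deep trees.** A deep tree with few leaves can be almost balanced at a whole interval of biases. This defeats any number of oracles. We consider two cases.

- In the *bounded case*, the learner may use every bias in $[\alpha,1-\alpha]$. Error is measured under $\mu_{p_*}$ for a fixed $p_*$ in that interval. Put $k=\lfloor\log n/\log\log n\rfloor$.
- In the *unrestricted case*, the learner may use every bias in $[0,1]$ and the distribution $\nu$. Error is measured under $\nu$, or under $\mu_{p_*}$ for a fixed $p_*\in(0,1)$. Put $k=\lfloor\sqrt{\log n}\rfloor$.

**Theorem 4.** *In both cases, learning trees of size $s$ to error $\varepsilon$ has SQ complexity $n^{\Omega(k)}$ for some $s,1/\varepsilon\le n^{O(1)}$. Under the junta assumption, no algorithm learns them in time $\mathrm{poly}(n,s,1/\varepsilon)$. The same holds for DNFs with $s$ terms.* (Proof in Appendix B.5)

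In the bounded case, the exponent is within a factor $O(\log\log n)$ of the one that Ehrenfeucht and Haussler achieve with a single oracle.

Under bounded biases, a tree of polynomial size is close to its truncation at logarithmic depth. This does not conflict with Theorem 2, because the truncation error can exceed the accuracy that our estimates need.

## Conclusions

Interpolation in the bias yields a learning algorithm. Low-degree statistics of a tree are polynomials in the bias, and the lowest coefficient for a squared residual reveals the monomials of the tree. This makes trees of logarithmic depth learnable from logarithmically many biases. Prescribing the same polynomials gives the matching limit on the number of oracles and rules out trees of polynomial size. Appendix C discusses limitations and future work.

## Appendix A Relevant work

### A.1 Learning trees without full query access

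Earlier polynomial-time algorithms randomize the target, randomize the distribution, or correlate the examples. Jackson and Servedio (2005) learn random trees of logarithmic depth. Bshouty et al. (2005) use examples from a random walk, and Awasthi et al. (2013) allow queries close to an example.

Kalai et al. (2009) learn trees and DNFs of polynomial size under a product distribution whose $n$ biases are perturbed independently after the target is fixed. Theorem 4 shows that varying one common bias cannot achieve this.

Biased or mixed inputs are also known to help with parities and other low-dimensional targets (Abbe et al., 2023; Cornacchia et al., 2025).

### A.2 Origins of the techniques

Arpe and Mossel (2010) treat the mean of a junta as a polynomial in the bias and count its roots with multiplicity. The clusters of interpolation nodes in Proposition 2 correspond to their use of higher derivatives. Extrapolation in a noise parameter is also central to population recovery (Moitra and Saks, 2013).

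Andoni et al. (2014) learn sparse polynomials under continuous product distributions by squaring the residual and detecting its *highest* terms. That test is unavailable on the cube, where $x_i^2=x_i$. Lemma 1 detects the lowest terms instead, and the additional oracles are what make them visible.

The rounding of Bernstein coefficients in Appendix B.4 is a standard device for Bernoulli factories (Nacu and Peres, 2005). The tree in Appendix B.5 is a truncated fair-coin procedure of the kind introduced by von Neumann (1951) and Hoeffding and Simons (1970).

## Appendix B Proofs

### B.1 Proof of propositions

**Proposition 1.** Since $\chi_A=\prod_{i\in A}(1-2x_i)$, only subsets of sets in the Fourier support occur as monomials. There are at most $m2^d$ such subsets. Möbius inversion gives
$$a_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f(\mathbf 1_V).$$
Each non-zero $a_U$ is therefore an integer of absolute value at most $2^dB$. ∎

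We will use the following bound, valid for integers $1\le a\le D$:
$$\prod_{b\in[D]\setminus\{a\}}\frac{|a-b|}{D}=\frac{(a-1)!\,(D-a)!}{D^{D-1}}\ge\frac{D!}{2^{D-1}D^D}\ge(2e)^{-D}. \tag{3}$$

**Proposition 2.** Let $\mathcal Q\subset[0,1]$ be a set of $D\ge3d+1$ nodes. By (1) and Lagrange interpolation,
$$[p^j]P_F=\sum_{q\in\mathcal Q}c_q\,\mathbb E_qF,\qquad c_q=[p^j]\prod_{q'\ne q}\frac{p-q'}{q-q'} .$$
The coefficients of the numerator have absolute sum at most $2^D$, so
$$|c_q|\le 2^D\prod_{q'\ne q}|q-q'|^{-1}. \tag{4}$$

(a) Put $\rho=\lceil(3d+1)/t\rceil$ and $\sigma=\alpha\gamma/(2n)$. To each bias attach the cluster
$$\mathcal Q_i=\{p_i+\sigma l/\rho:\ 0\le l<\rho\},$$
and let $\mathcal Q$ be the union of the clusters. Then $\rho-1\le3d/t$, and $D=t\rho$ lies between $3d+1$ and $4d$.

Since $\sigma\le\gamma/(2t)$, nodes in different clusters $\mathcal Q_i,\mathcal Q_{i'}$ are at distance at least $\gamma|i-i'|/(2t)$. Applying (3) within a cluster and across clusters gives
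$$\prod_{q'\ne q}|q-q'|\ \ge\ \sigma^{\rho-1}(2e)^{-\rho}\Big((\gamma/2)^{t-1}(2e)^{-t}\Big)^{\rho}\ \ge\ n^{-3d/t}\,2^{-O(d)} .$$

For $q\in\mathcal Q_i$, the ratio $\mu_q(x)/\mu_{p_i}(x)$ depends only on $|x|$ and is at most $(1+\sigma/\alpha)^n<2$. The functions
$$w_i(|x|)=\sum_{q\in\mathcal Q_i}c_q\,\frac{\mu_q(x)}{\mu_{p_i}(x)}$$
give the stated identity, and (4) gives the stated bound.

(b) Take $\mathcal Q=\{l/(3d):0\le l\le 3d\}$. By (3) and (4), $|c_q|\le2^{O(d)}$. The ratio $\mu_q(x)/\nu(x)$ is $n+1$ times a binomial probability, so it is at most $n+1$. Set $w(|x|)=\sum_qc_q\,\mu_q(x)/\nu(x)$. ∎

### B.2 Proof of Lemma 1

On the cube, $x^Ux^V=x^{U\cup V}$ and $\mathbb E_px^U=p^{|U|}$. Hence
$$P_{r^2x^S}(p)=\sum_{|U|,|V|\ge j}a_Ua_V\,p^{|U\cup V\cup S|}.$$
The exponent equals $j$ exactly when $U=V$, $|U|=j$ and $S\subseteq U$. This proves (2).

Likewise $P_{rx^S}(p)=\sum_{|U|\ge j}a_Up^{|U\cup S|}$. When $|S|=j$, the exponent equals $j$ only for $U=S$. ∎

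### B.3 Proof of Theorem 2

We may assume $d\le n$. If $t>d$, keep $d$ of the biases, taking every $\lfloor t/d\rfloor$-th one. They are $(\alpha,\gamma/2)$-spread, so we may also assume $t\le d$.

*Correctness.* Suppose that every rounded estimate is correct. We claim that round $j$ starts with $h=\sum_{|U|<j}a_Ux^U$. This holds for $j=0$.

If it holds for $j$, Lemma 1 applies to $r=f-h$. Thus $W_j(S)>0$ exactly when $S$ is contained in a monomial of $f$ of degree $j$. By induction on $l\ge1$, the list $\mathcal L_l$ consists of all $l$-element subsets of these monomials. Step 3 therefore adds exactly the terms of degree $j$, which proves the claim for $j+1$.

After round $d$ we have $h=f$. The Fourier representation follows from
$$x^U=2^{-|U|}\sum_{A\subseteq U}(-1)^{|A|}\chi_A .$$

*Number of estimates.* By Proposition 1, the lists of one round contain at most $m2^d$ sets in total. A correct run therefore makes at most
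$$N=(d+1)(n+1)m2^d$$
estimates. We stop the algorithm if it exceeds this number.

*Cost of an estimate.* Suppose that all earlier estimates were correct. Then $|r|\le M:=4^dmB$ by Proposition 1. The function $F$, which is $r^2x^S$ or $rx^S$, has degree at most $3d$ and satisfies $|F|\le M^2$. The coefficient we want is an integer, by Lemma 1 and Proposition 1.

Let $L$ be the bound on the weights in Proposition 2. It suffices to estimate each of the $t$ expectations there to within $1/(3t)$, taking $t=1$ in case (b). After scaling, each is a statistical query of tolerance
$$\tau=\frac1{3tLM^2}.$$
By Hoeffding's inequality, $O(\tau^{-2}\log(tN/\delta))$ fresh examples answer such a query with failure probability at most $\delta/(tN)$. A union bound completes the proof. ∎

The biases need not be known in advance. Changing a bias by $\eta$ changes $\mu_p$ by at most $n\eta$ in total variation. It is therefore enough to estimate each bias to within a small constant multiple of $\tau/n$ and to use the estimates in the weights.

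### B.4 Proof of Theorem 3

*The SQ bound for parities.* We first recall the argument of Blum et al. (1994). Let the target be a random parity of $k$ out of $n_0$ uniform bits $y$. Write a query as $\psi_0(y)+\psi_1(y)(-1)^{\text{label}}$, and answer it with $\mathbb E\psi_0$.

By Parseval's identity, this answer is valid for all but $\tau^{-2}$ parities. Also, a hypothesis has error at most $1/4$ for at most four parities. A learner with $Q$ queries that succeeds with probability at least $1/2$ must therefore satisfy
$$Q\tau^{-2}+4\ \ge\ \tfrac12\binom{n_0}{k}. \tag{5}$$

*The balanced function.* Consider the function $\prod_{i\le t}(x_i-p_i)$ on $\{0,1\}^K$. It takes values in $[-1,1]$, and its mean under $\mu_p$ is
$$R(p)=\prod_{i\le t}(p-p_i).$$
Let $b_v\in[-1,1]$ be its average over the inputs with $v$ ones. Define $E$ to be $1$ on the lexicographically first $\lfloor\binom Kv(1+b_v)/2\rfloor$ of these inputs, and $0$ on the others.

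Rounding changes each count by less than one. For $p\in[\alpha/2,1-\alpha/2]$, this gives
$$|2P_E(p)-1-R(p)|\le2\sum_{v=0}^Kp^v(1-p)^{K-v}\le2(K+1)e^{-\alpha K/2}. \tag{6}$$

Put $\eta=e^{-\alpha K/8}$. If $C$ is large, then $\eta\le\min\{\alpha/2,\gamma/(4t)\}$. The values $R(p_i-\eta)$ and $R(p_i+\eta)$ have opposite signs, and (3) gives
$$|R(p_i\pm\eta)|\ \ge\ \eta\prod_{i'\ne i}\frac{\gamma|i-i'|}{2t}\ \ge\ \eta\Big(\frac{\gamma}{4e}\Big)^t .$$
For $K\ge Ct$ with $C$ large, this exceeds the right side of (6). Hence $2P_E-1$ has a root $p_i'$ within $\eta$ of each $p_i$. By the bound on $\eta$, these roots are $(\alpha/2,\gamma/2)$-spread.

*The reduction.* Given a $k$-junta $g$ on $n_0$ bits, define
$$f\big(x^{(1)},\dots,x^{(n_0)}\big)=g\big(E(x^{(1)}),\dots,E(x^{(n_0)})\big).$$
This is a $kK$-junta on $n_0K$ bits.

From a uniform example $(y,g(y))$, draw each block $x^{(l)}$ from $\mu_{p_i'}$ conditioned on $E(x^{(l)})=y_l$. Since $E$ is balanced, $x$ has law $\mu_{p_i'}$, and its label is $f(x)=g(y)$. This simulates each oracle exactly.

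The same random map turns a hypothesis for $f$ into one for $g$ with the same error. Averaging over the map turns a statistical query about $f$ into one about $g$ with the same tolerance.

(a) Take $n_0=\lfloor n/K\rfloor$ and $k=\lfloor d/K\rfloor$, and pad with irrelevant variables. Then
$$\binom{n_0}k\ge\Big(\frac n{2d}\Big)^k=n^{\Omega(d/t)},$$
and (5) applies.

(b) Start from the $(1/3,1/3)$-spread biases $p_i=1/3+i/(3t)$. Take $d=\lfloor\log_2n_0\rfloor$, $t=t(d)$ and $K=Ct$, so that $k=\lfloor d/K\rfloor\to\infty$.

The table of $E$ can be built in time $\mathrm{poly}(n_0)$. Bisection computes the roots $p_i'$ to polynomially many bits, and rejection sampling draws the blocks. The simulation thus runs in polynomial time with negligible error. A learner running in time $\mathrm{poly}(n,2^d)$ would then contradict the junta assumption. ∎

### B.5 Proof of Theorem 4

*A small tree that is almost balanced.* We build a tree $E$ that reads $K\ge2$ bits in order. Initially the empty string is *open*. We maintain that, at each length, at most one open string has any given number of ones.

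Extend every open string by one bit in both ways. At most two of the resulting strings have any given number of ones. If there are two, make them *partner* leaves, labeled $0$ and $1$. If there is one, keep it open. At length $K$, the open strings become *unresolved* leaves, labeled $0$.

The tree has at most $K(K+1)/2$ internal nodes, so it has at most $K^2$ leaves. For $p\in[\beta,1-\beta]$, an unresolved leaf is reached with probability at most
$$(K+1)(1-\beta)^K. \tag{7}$$

Let $\iota$ be the involution of $\{0,1\}^K$ that exchanges the prefixes of partner leaves and fixes unresolved inputs. It preserves the number of ones, so it preserves every $\mu_p$.

To *encode* a bit $y$ at bias $p$, draw $u\sim\mu_p$. Output $u$ if $E(u)=y$, and $\iota(u)$ otherwise. If $y$ is uniform, the output is $u$ or $\iota(u)$ with equal probability given $u$, so it has law exactly $\mu_p$. Unless it is unresolved, its value under $E$ is $y$.

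*Parameters.* We reduce from $k$-juntas on $n$ bits, with logarithms to base $2$. The new target will have between $n$ and $n^2$ variables, which affects only the constants in the exponents.

Set $\beta=\alpha$ in the bounded case and $\beta=2^{-k-4}$ in the unrestricted case. Put
$$K=\lceil4k\ln n/\beta\rceil,\qquad \ell=4\lceil\log n\rceil .$$
For $z\in\{0,1\}^\ell$, let $G(z)=1$ if $\ell/4\le|z|\le3\ell/4$, and $G(z)=0$ otherwise. Given a $k$-junta $g$, define
$$f\big(z,x^{(1)},\dots,x^{(n)}\big)=G(z)\,g\big(E(x^{(1)}),\dots,E(x^{(n)})\big).$$

Reading $z$ and then the $k$ relevant blocks computes $f$ with at most $2^\ell K^{2k}$ leaves. In the bounded case $\log K=O(\log\log n)$, and in the unrestricted case $\log K=k+O(\log\log n)$. In both, the size is $n^{O(1)}$.

*Simulating the oracles.* Given a uniform example $(y,g(y))$ and a bias $p$, draw $z\sim\mu_p$, encode each bit of $y$ independently, and attach the label $G(z)g(y)$. The input has law exactly $\mu_p$. The label can be wrong only if $G(z)=1$ and some relevant block is unresolved.

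If $p\in[\beta,1-\beta]$, then by (7) this has probability at most $k(K+1)n^{-4k}\le n^{-k}$ for large $n$. Other biases occur only in the unrestricted case. For them, a union bound over sets of $\ell/4$ coordinates gives
$$\Pr[G(z)=1]\le2^\ell\beta^{\ell/4}=2^{-k\ell/4}\le n^{-k}.$$
So the label is wrong with probability at most $n^{-k}$ at every available bias. Drawing $p$ uniformly first gives the same guarantee for $\nu$ in the unrestricted case.

*Using the hypothesis.* Let $\theta$ be the probability that $G=1$ under the test distribution. Under $\nu$ we have $\theta\ge1/2$. Under $\mu_{p_*}$ we have $\theta\ge\min\{p_*,1-p_*\}^\ell=n^{-O(1)}$.

Run the learner with $\varepsilon=\theta/8$. To predict $g(y)$, generate an input from $y$ as above, according to the test distribution conditioned on $G=1$, and evaluate the hypothesis on it. The error is at most
$$(\varepsilon+n^{-k})/\theta\le1/4$$
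for large $n$.

A polynomial-time learner sees a wrong label with probability $n^{O(1)-k}=o(1)$. It would therefore contradict the junta assumption.

For an SQ learner, either $1/\tau>n^k/4$, or each of its queries can be answered by a query about $g$ of tolerance $\tau/2$. In the second case (5) applies. In both cases the complexity is $n^{\Omega(k)}$.

Finally, a Boolean tree of size $s$ is a DNF with at most $s$ terms. ∎

## Appendix C Limitations and future work

### C.1 Biases chosen by the learner

Theorem 3 concerns learners that must work with the spread biases they are given, as the algorithm of Arpe and Mossel and ours do. It finds hard biases near every spread family, but it does not show that every family of $o(d)$ biases is hard. Whether some specially chosen family is easier remains open. Theorem 4 has no such restriction.

### C.2 Real leaves and narrow DNFs

Theorem 2 uses integrality to remove the lower-degree terms exactly. Its running time is therefore polynomial in the inverse precision of the leaf values, and we do not know how to avoid this for arbitrary real leaves.

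DNFs of width $O(\log n)$ also remain open. They need not have logarithmic degree, while the hard DNFs in Theorem 4 have terms of larger width.
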